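\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\rset{\mathbb R}\def\PE{\mathbb E}\def\PP{\mathbb P}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\R{\mathcal R}\def\Pset{\mathcal P}\def\Xset{\mathsf X}
\def\V{\mathcal V}\def\I{\mathcal I}\def\e{\mathcal E}\def\D{\mathcal D}
\def\rmd{\mathrm d}\def\KL{\mathsf{KL}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\Prox}{Prox}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{H\hspace{-3pt}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The minimax exponent for learning inverse maps]{The minimax exponent for learning to solve high-dimensional inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
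\maketitle

\begin{abstract}
We study inverse problems with a known forward model, where the law of the latent variable $\x\in\rset^d$ is strongly log-concave and is seen only through $n$ samples. We show that in high dimension the Bayes-optimal reconstruction can be learned at the rate $n^{-c/\log d}$, and that this form is optimal. The result covers Gaussian measurements and, on bounded domains, Poisson, Laplace, quantized and other independent log-concave measurements, whatever their number. For Gaussian linear models we find the exact exponent. The worst-case minimax risk is $\varrho^{(1+o(1))\log n/\log d}$, where $\varrho$ is the contraction rate of proximal gradient descent. That algorithm, run with a learned convex regularizer, reaches this exponent at unrolling depth $\log n/(2\log d)$. The posterior mode, in contrast, requires exponentially many samples. The upper bounds come from a dimension-free three-circles inequality for the difference of two Bayesian filters.
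\end{abstract}

\section{Introduction}
In an inverse problem, a latent vector $\x\in\rset^d$ is to be recovered from an observation drawn from a known forward model
\[\y\mid\x\;\sim\; P_\x(\rmd\y)=e^{-f(\y|\x)}\rmd\y,\]
where $\rmd\y$ is a reference measure. The basic example is the Gaussian linear model
\begin{equation}\label{lin}
\y\mid\x\sim{\bf N}(A\x,v^2I).
\end{equation}
If $\x$ has law $\mu\propto e^{-\R}$, the reconstruction with the smallest mean squared error is $g_\mu(\y)=\PE_\mu[\x\mid\y]$. In applications $\mu$ is unknown.

\subsection{Learning the inverse map}
Suppose that we observe $n$ independent copies $\D$ of $(\x,\y)$. For an estimator $\hat g$ built from $\D$, and a fresh pair $(\x,\y)$, set
\[\e(\hat g,\mu)=\frac1d\,\PE\|\hat g(\y)-g_\mu(\y)\|^2.\]
This is the excess of the mean squared error of $\hat g$ over that of the Bayes rule, per coordinate.

Atchad\'e, Liu and Zhu \cite{ALZ} studied this problem for convex $\R$ and $f$, using networks obtained by unrolling proximal gradient descent. They assume that $g_\mu$ coincides with the posterior mode. Unless the proximal map of $\R$ is simple, their bound on the squared error is of order $n^{-2/(2+d)}$, at a depth of order $\log n/\log(1/\varrho)$, where $\varrho$ is the convergence rate of the algorithm. This bound is informative only when $n$ is exponential in $d$, and they list its dependence on the dimension as a limitation. We determine the rate for sub-exponential $n$.

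\subsection{Main contributions}
We assume that $\R$ is $\alpha$-strongly convex. It need not be smooth, sparse or separable, and the posterior mean need not equal the mode.

For a large class of forward models with independent measurements, we show that a minimum distance estimator has risk at most $Cn^{-c/\log(Cd)}$ (Theorem \ref{thm:up}). The constants depend neither on $d$ nor on the number of measurements. The noise need not have a Gaussian component and the likelihood need not be differentiable. A lower bound of the same form holds for every informative pixelwise sensor in the class (Theorem \ref{thm:low} and Corollary \ref{cor:pix}).

For model (\ref{lin}) the two exponents agree (Corollary \ref{cor:gauss}). With $M=\|A\|_{\sf op}^2/v^2$, the minimax risk for denoising, inpainting or subsampled Fourier measurements is
\[\varrho^{(1+o(1))\log n/\log d},\qquad \varrho=\frac{M}{M+\alpha},\]
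and no operator with the same $M$ has a worse exponent. Thus multiplying the sample size by $d$ multiplies the risk by about $\varrho$, and an unrolling depth of $\log n/(2\log d)$ is enough.

For all smooth convex forward models, polynomially many samples give any fixed accuracy (Corollary \ref{cor:all}). This fails for the posterior mode, even in denoising (Proposition \ref{prop:map}).

\subsection{Related work}
In fixed dimension, Gaussian denoisers can be learned at rates $(\log n)^{O(d)}/n$ \cite{SG}; see \cite{WWY} for score estimation and \cite{KS} for log-concave density estimation. These bounds also need exponentially many samples. In the sub-exponential regime, Bizeul and Klartag \cite{BK} showed that the minimax rate for Lipschitz regression under Gaussian design is $1/k$, where $k=\log n/\log d$. Our rate is exponentially small in the same parameter. We are not aware of earlier matching bounds for learning inverse maps in this regime.

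The closest antecedent of our method is due to Klartag and Putterman \cite[Theorem 2.4]{KP}. For one log-concave prior and a fixed function $\varphi$, they proved that the $L^2$ norm of $\PE[\varphi(\x)\mid\x+\sqrt s\,\xi]$, with $\xi$ Gaussian, is log-convex in $s$. Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} use related differential inequalities along localization schemes for low-degree approximation. We need to compare two priors, which may be nearly singular to each other, under non-Gaussian observations. For this we combine the logarithmic convexity method of Agmon and Nirenberg \cite{AN} with the comparison of up and down averaging operators from the theory of high-dimensional expanders \cite{KO,AL}. The Gaussian part of our observation process is Eldan's stochastic localization \cite{Eldan}.

Our estimator is a minimum kernel distance estimator, as in \cite{Briol}. The fact that a posterior mean in (\ref{lin}) solves a penalized least squares problem is due to Gribonval \cite{Gri} and Gribonval and Machart \cite{GM}.

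\subsection{Outline of the paper}
Section \ref{sec:main} states the statistical results. Section \ref{sec:gen} presents the general inequality behind the upper bounds and proves its key step. Appendix \ref{sec:proofs} contains the remaining proofs.

\subsection{Notations}
We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|F\|_{L^2}^2=\PE\|F\|^2$, and $\pi(\varphi)=\int\varphi\,\rmd\pi$. The relative entropy is $\KL$ and the quadratic Wasserstein distance is $W_2$. Constants $c,C$ never depend on $n$, on $d$, or on the number of measurements.

A law $\pi\propto e^{-U}$ is $\beta$-strongly log-concave if $U-\beta\|\cdot\|^2/2$ is convex, with the value $+\infty$ allowed. We use the following classical facts about such laws (see \cite{BGL,BL}). They satisfy the Poincar\'e inequality $\Var_\pi(\varphi)\le\beta^{-1}\pi(\|\nabla\varphi\|^2)$ and Talagrand's inequality $W_2^2(\cdot,\pi)\le2\beta^{-1}\KL(\cdot\|\pi)$. Every $1$-Lipschitz function is sub-Gaussian with variance proxy $\beta^{-1}$. The law $\pi*{\bf N}(0,\delta I)$ is $(\beta^{-1}+\delta)^{-1}$-strongly log-concave.

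\section{Learning to solve inverse problems in high dimension}\label{sec:main}
Fix $\alpha,M>0$ and $B\ge1$, and put $\kappa=M/\alpha$ and $\varrho=M/(M+\alpha)$. Let $\Xset\subseteq\rset^d$ be an open convex set containing $0$.

\begin{assumption}\label{H1}
The law of $\x$ belongs to the class $\Pset$ of $\alpha$-strongly log-concave laws $\mu$ with $\mu(\Xset)=1$ and $\int\|\x\|^2\rmd\mu\le2d/\alpha$.
\end{assumption}

\begin{assumption}\label{H2}
For every $\y$ the function $f(\y|\cdot)$ is convex on $\Xset$, and $\KL(P_\x\|P_{\x'})\le\frac M2\|\x-\x'\|^2$ for all $\x,\x'\in\Xset$.
\end{assumption}

\begin{assumption}\label{H3}
Given $\x$, the observation $\y=(\y_0,y_1,\dots,y_J)$ has independent components. The block $\y_0$ follows (\ref{lin}), possibly with $A=0$. Each $y_j$, $j\ge1$, is of one of two types.
\begin{enumerate}
\item It has a density $p_j(\cdot|\x)$ with respect to a probability measure $\lambda_j$ on a standard Borel space. This density is log-concave in $\x$ and takes values in $[B^{-1},B]$.
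\item It is Poisson, with an affine mean $\Lambda_j(\x)$ taking values in $[b_j,Bb_j]$ on $\Xset$, for some $b_j>0$.
\end{enumerate}
\end{assumption}

\begin{remark}
H\ref{H2} holds when $f(\y|\cdot)$ is convex with $M$-Lipschitz gradient, as assumed in \cite{ALZ}. For (\ref{lin}) it says that $A^TA\preceq Mv^2I$, and H\ref{H3} then holds with $J=0$. For non-Gaussian examples, take images in $\Xset=(-1,1)^d$ and vectors $a_j$ with $\|a_j\|_1\le1$ and $\sum_ja_ja_j^T\preceq CI$, such as the rows of a blurring matrix. Then $y_j$ may be $\langle a_j,\x\rangle$ plus Laplace, logistic or Huber noise, a quantization of such a measurement, or a photon count with mean $2+\langle a_j,\x\rangle$.
\end{remark}

We write $\e_n^\star=\inf_{\hat g}\sup_{\mu\in\Pset}\e(\hat g,\mu)$ for the minimax risk.

\subsection{A minimum distance estimator}\label{sec:est}
We encode $y_1,\dots,y_J$ by a finite measure space $(\mathsf U,\lambda)$ and functions $\ell_\x:\mathsf U\to[1,2B^2]$. The space $\mathsf U$ is a disjoint union with one piece for each $j$.
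\begin{itemize}
\item For type (1), the piece is the range of $y_j$, with $\lambda=\frac{\log(2B)}{2B-1}\lambda_j$ and $\ell_\x=2Bp_j(\cdot|\x)-1$.
\item For type (2), it is one point of mass $b_j$, with $\ell_\x=\Lambda_j(\x)/b_j$.
\end{itemize}
For a constant $a\in(0,1]$, define
\[\mathsf k(\x,\x')=\exp\Big(\frac ad\Big[M\langle\x,\x'\rangle+\int\frac{(\ell_\x-\ell_0)(\ell_{\x'}-\ell_0)}{\ell_0}\rmd\lambda\Big]\Big),\]
and $\mathsf D(\mu,\mu')^2=\iint\mathsf k\,\rmd(\mu-\mu')^{\otimes2}$. For model (\ref{lin}) the kernel is simply $e^{aM\langle\x,\x'\rangle/d}$.

Let $\mu_n$ be the empirical law of the latent vectors in $\D$. Fix a $\mathsf D$-dense sequence in $\Pset$, and let $\hat\mu$ be its first element such that
\[\mathsf D(\hat\mu,\mu_n)\le\inf_{\mu'\in\Pset}\mathsf D(\mu',\mu_n)+n^{-1/2}.\]
Our estimator is the posterior mean $g_{\hat\mu}$.

\subsection{Minimax rates}
Put $r=1$ if $J=0$ and $r=1+8B^3$ otherwise, and set
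\[c_\star=\int_1^\infty\frac{\rmd t}{t(1+\kappa t)^r}.\]
When $J=0$ this gives $c_\star=\log(1/\varrho)$.

\begin{theorem}\label{thm:up}
Assume H\ref{H1}--H\ref{H3}, and let $0<c<c_\star$. There are $a\in(0,1]$ and $C\ge2$, depending only on $(c,\alpha,M,B)$, such that for all $n,d\ge1$,
\[\sup_{\mu\in\Pset}\e(g_{\hat\mu},\mu)\le C\,n^{-c/\log(Cd)}.\]
\end{theorem}
\begin{proof}See Section \ref{pf:up}.\end{proof}

Call the model \emph{pixelwise} if $\Xset=\mathsf I^d$ for an interval $\mathsf I$, and $\y=(y_1,\dots,y_d)$ has conditionally independent coordinates $y_j\sim p(\cdot|x_j)$, for a fixed sensor $p$.

\begin{theorem}\label{thm:low}
Consider a pixelwise model. Let $\mu_0$ be a centered $\alpha_0$-strongly log-concave law on $\mathsf I$, with $\alpha_0>\alpha$. Suppose that $q=\Var(\PE[x|y])/\Var(x)>0$ when $x\sim\mu_0$ and $y\sim p(\cdot|x)$. There are $c>0$ and $k_0$, depending only on $(p,\mu_0,\alpha,\alpha_0)$, such that, with $m=\lfloor d/2\rfloor$,
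\[\e_n^\star\ge c\,k^{-6}q^k\qquad\text{whenever }\ k_0\le k\le m^{1/4}\ \text{ and }\ n\le\binom mk.\]
\end{theorem}
\begin{proof}See Section \ref{pf:low}.\end{proof}

We compare the two bounds in the regime
\begin{equation}\label{regime}
d\to\infty,\qquad\frac{\log n}{\log d}\to\infty,\qquad\frac{\log\log n}{\log d}\to0,
\end{equation}
with $\alpha,M,B$ fixed. The remaining results of this section are proved in Section \ref{pf:cor}.

\subsubsection{Application to Gaussian linear models}
\begin{corollary}\label{cor:gauss}
Consider model (\ref{lin}) with $\Xset=\rset^d$ and $A^TA\preceq Mv^2I$.
\begin{enumerate}
\item In the regime (\ref{regime}), $\e_n^\star\le\varrho^{(1+o(1))\log n/\log d}$. If $A^TA/(Mv^2)$ is an orthogonal projection whose rank is at least a fixed fraction of $d$, then
\[\e_n^\star=\varrho^{(1+o(1))\log n/\log d}.\]
\item Let $0<c<\log(1/\varrho)$ and $\gamma=1/M$. One can construct from $\D$ an $\alpha$-strongly convex function $\hat\R$ such that the output $\hat g_{D'}(\y)$ of $D'$ iterations of
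\[\x\mapsto\Prox^{\gamma\hat\R}\big(\x-\gamma\nabla_\x f(\y|\x)\big),\]
started at $0$, satisfies $\sup_{\mu\in\Pset}\e(\hat g_{D'},\mu)\le C(\varrho^{2D'}+n^{-c/\log(Cd)})$ for all $n,d,D'$.
\end{enumerate}
\end{corollary}

Three comments are in order. (a) By part (2), the depth $D'=\lceil\log n/(2\log d)\rceil$ reaches every exponent below the minimax one, whatever the value of $\varrho$. (b) For the operators in part (1), a total excess error $d\,\e_n^\star\le1$ takes $\exp\{(1+o(1))\log^2d/\log(1/\varrho)\}$ samples. (c) The learned prior $\hat\mu$ depends on $A$ only through $M$, so learning the prior first costs nothing in the exponent.

The last comment bears on the suggestion in \cite{ALZ} that it is inefficient to first estimate the proximal map of the true $\R$. That map is indeed exponentially harder to learn than $g_\mu$.

\begin{proposition}\label{prop:map}
Let $\Xset=\rset^d$ and $\y|\x\sim{\bf N}(\x,M^{-1}I)$, so that the posterior mode is $\Prox^{\R/M}(\y)$. There is $c>0$ such that for all large $d$ and all $n\le e^{cd}$,
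\[\inf_{\hat g}\sup_{\mu\in\Pset}\frac1d\,\PE\|\hat g(\y)-\Prox^{\R/M}(\y)\|^2\ge c.\]
\end{proposition}

\subsubsection{Application to other forward models}
\begin{corollary}\label{cor:pix}
Consider a pixelwise model on $(-1,1)^d$ that satisfies H\ref{H2} and H\ref{H3}, and in which the law $p(\cdot|x)$ is not constant in $x$. In the regime (\ref{regime}), $\e_n^\star=n^{-\Theta(1/\log d)}$.
\end{corollary}

\begin{corollary}\label{cor:all}
Assume only H\ref{H1} and H\ref{H2}. For each $\epsilon>0$ there is $b=b(\epsilon,\alpha,M)$ such that $\e_n^\star\le\epsilon$ whenever $n\ge(2d)^b$.
\end{corollary}

\section{A general three-circles inequality for Bayesian filters}\label{sec:gen}
We obtain Theorem \ref{thm:up} from an inequality that involves neither samples nor convexity. Let $(\mathsf U,\lambda)$ be a finite standard Borel measure space, and let $\ell_\x(u)\in[1,\bar B]$ be jointly measurable. Given $\x$, consider the observation process $\omega_t=(\z_t,N_t)$, $t\ge0$. Here $\z_t=t\sqrt M\x+W_t$ for a standard Brownian motion $W$, and $N_t=N([0,t]\times\cdot)$ for an independent Poisson random measure $N$ with intensity $\ell_\x(u)\,\rmd t\,\lambda(\rmd u)$.

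Under a prior $\mu$ on $\Xset$, the posterior at time $t$ depends on $\omega_t$ only:
\begin{equation}\label{bayes}
\pi_t(\rmd\x)\propto\exp\Big(\sqrt M\langle\z_t,\x\rangle-\frac{tM}2\|\x\|^2+\int\log\ell_\x\,\rmd N_t-t\int\ell_\x\,\rmd\lambda\Big)\mu(\rmd\x).
\end{equation}
Let $\pi_t'$ be given by the same formula with a second prior $\mu'$. Set
\[\Phi(\x)=(\sqrt M\x,\ell_\x)\in\mathcal H=\rset^d\oplus L^2(\lambda).\]

\begin{assumption}\label{H4}
The map $\Phi$ is $L$-Lipschitz. There is a continuous function $\Gamma$ on $[0,\infty)$ such that, for all $t\ge0$ and all values of $\omega_t$, both $\pi_t$ and $\pi'_t$ satisfy the Poincar\'e inequality with constant $\Gamma(t)/L^2$.
\end{assumption}

The disagreement between the two filters is measured by
\[w_t=\pi_t(\Phi)-\pi_t'(\Phi),\qquad\V(t)=\PE_\mu\|w_t\|^2.\]
Put $G(t)=\int_0^t\Gamma$ and $\tau(s,t)=\int_s^te^{-G(u)}\rmd u/u$.

\begin{theorem}\label{thm:gen}
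Assume H\ref{H4}. For $0<t_0<t_1<t_2$,
\[\V(t_1)\le e^{2G(t_2)+S\,\tau(t_1,t_2)}\;\V(t_0)^{\vartheta}\,\V(t_2)^{1-\vartheta},\]
where $\vartheta=\tau(t_1,t_2)/\tau(t_0,t_2)$ and $S=\int_0^{t_2}t\,\Gamma(t)^2e^{G(t)}\rmd t$.
\end{theorem}
\begin{proof}See Section \ref{pf:gen}.\end{proof}

\begin{remark}
The prefactor does not depend on $t_0$, $d$ or $\lambda(\mathsf U)$. At time $t_0\asymp1/d$ the process carries a bounded amount of information about $\x$, so its law can be estimated at nearly the parametric rate. The theorem transports this accuracy to $t_1\asymp1$ with an exponent $\vartheta\asymp1/\log d$. This is the source of the rate in Theorem \ref{thm:up}.
\end{remark}

\subsection{Sketch of the proof of Theorem \ref{thm:gen}}
Cut time into short intervals. The increments of $\omega$ are exchangeable, and $w_t$ is a symmetric function of them. Under H\ref{H4}, two future increments are weakly correlated given the past, and $w$ is a martingale up to a drift bounded by $\Gamma\|w\|$. The next lemma shows that the share of $\|w\|_{L^2}^2$ due to the last increment then cannot fall quickly. Consequently $\log\V$ is almost convex in the time scale $\tau$.

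\begin{lemma}\label{lem:key}
Let $Z_1,\dots,Z_{k+1}$ be exchangeable, $k\ge1$, and write $\PE_j=\PE[\,\cdot\,|Z_{1:j}]$. For $j\in\{k,k+1\}$, let $F_j$ be a nonzero, square integrable, Hilbert-valued symmetric function of $Z_{1:j}$, and set $s_j=1-\|\PE_{j-1}F_j\|_{L^2}^2/\|F_j\|_{L^2}^2$. Suppose that $\|\PE_kF_{k+1}-F_k\|_{L^2}\le\beta\|F_k\|_{L^2}$, and that
\begin{equation}\label{corr}
\PE\langle F_k(Z_{1:k-1},Z_k),F_k(Z_{1:k-1},Z_{k+1})\rangle\le(1-s_k+\gamma s_k)\|F_k\|_{L^2}^2.
\end{equation}
Then $s_{k+1}\ge\frac k{k+1}(1-\gamma)s_k-\beta^2$.
\end{lemma}
\begin{proof}
Rescale both functions so that $\|F_k\|_{L^2}=1$. Let $\bar F$ be the average of $F_k$ over the $k+1$ subsets of size $k$ of $Z_{1:k+1}$. Expanding the square and using (\ref{corr}),
\[\|\bar F\|_{L^2}^2\le\frac1{k+1}+\frac k{k+1}(1-s_k+\gamma s_k)=1-\frac k{k+1}(1-\gamma)s_k.\]
Put $H=\PE_kF_{k+1}$. By symmetry, $\PE\langle\bar F,F_{k+1}\rangle=\PE\langle F_k,H\rangle$. The unit vector $F_k$ is within distance $\beta$ of the line spanned by $H$, so
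\[(1-\beta^2)\|H\|_{L^2}^2\le(\PE\langle F_k,H\rangle)^2\le\|\bar F\|_{L^2}^2\|F_{k+1}\|_{L^2}^2.\]
Hence $1-s_{k+1}-\beta^2\le(1-\beta^2)(1-s_{k+1})\le\|\bar F\|_{L^2}^2$.
\end{proof}

\section{Concluding remarks}
For the models considered here, the dimension enters the exponent of the learning rate only through $\log d$. In the Gaussian case, the constant in that exponent is set by the convergence rate of proximal gradient descent.

The results are statistical. We give no efficient algorithm for computing $\hat\mu$, and no bound on the size of a neural network that represents $\Prox^{\gamma\hat\R}$. The depth in Corollary \ref{cor:gauss} is shown to be sufficient, not necessary. For non-Gaussian sensors the exact constant in the exponent remains open, and we do not know whether the rate of Theorem \ref{thm:up} holds without H\ref{H3}.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:gen}}\label{pf:gen}
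Expectations in this subsection are under the prior $\mu$. Let $Q_\x^t$ be the law of $\omega_t$ given $\x$, let $Q_\mu^t=\int Q_\x^t\,\mu(\rmd\x)$, and put $\I(t)=\KL(Q_\mu^t\|Q_{\mu'}^t)$. Let $(\mathcal F_t)$ be the filtration generated by $\omega$.

\begin{lemma}\label{lem:filter}
Under H\ref{H4}, $\V$ is continuous, and for $0\le s\le t$,
\begin{gather}
\|\PE[w_t|\mathcal F_s]-w_s\|_{L^2}\le\int_s^t\Gamma\sqrt\V,\qquad\V(s)\le e^{2G(t)}\V(t),\label{drift}\\
\sqrt{\V(t)}\le e^{G(t)}\Big(\|w_0\|+\Big(4\bar Bd\int_0^t\Gamma^2\Big)^{1/2}\Big),\label{apriori}\\
\frac1{2\bar B}\int_0^t\V\le\I(t)\le\frac12\int_0^t\V.\label{ent}
\end{gather}
\end{lemma}
\begin{proof}
Let $C_t$ be the covariance operator of $\Phi$ under $\pi_t$. The Poincar\'e inequality gives
\[\|C_t\|_{\sf op}\le\Gamma(t),\qquad\operatorname{tr}C_t\le L^2\operatorname{tr}\Cov_{\pi_t}(\x)\le d\,\Gamma(t),\]
so that $\|C_t\|_{\sf HS}^2\le d\,\Gamma(t)^2$. Put $\bar\ell_t(u)=\int\ell_\x(u)\pi_t(\rmd\x)$. Let $\Sigma_t$ act on $\mathcal H$ as the identity on $\rset^d$ and as multiplication by $\bar\ell_t$ on $L^2(\lambda)$. Then $I\preceq\Sigma_t\preceq\bar BI$. Define $C_t'$, $\bar\ell_t'$, $\Sigma_t'$ from $\pi_t'$ in the same way.

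It\^o's formula applied to (\ref{bayes}) gives the usual filtering equation \cite{LS,Bre}:
\begin{multline*}
\rmd\pi_t'(\Phi)=\Cov_{\pi_t'}(\Phi,\sqrt M\x)\big(\rmd\z_t-\sqrt M\pi_t'(\x)\rmd t\big)\\
+\int\frac{\Cov_{\pi'_{t-}}(\Phi,\ell_\x(u))}{\bar\ell'_{t-}(u)}\big(N(\rmd t,\rmd u)-\bar\ell_t'(u)\lambda(\rmd u)\rmd t\big),
\end{multline*}
and likewise for $\pi_t$. Both equations hold under either prior, because the two laws of $\omega$ are equivalent on bounded time intervals. Under $\mu$ and in the filtration $(\mathcal F_t)$, the process $\z_t-\sqrt M\int_0^t\pi_s(\x)\rmd s$ is a Brownian motion and $N$ has compensator $\bar\ell_t(u)\lambda(\rmd u)\rmd t$. Subtracting the two equations gives
\[w_t=w_0+\mathcal M_t-\int_0^tC_s'(\Sigma_s')^{-1}w_s\,\rmd s,\]
where $\mathcal M$ is a martingale whose predictable quadratic variation grows at the rate
\[\big\|\big(C_t\Sigma_t^{-1}-C_t'(\Sigma_t')^{-1}\big)\Sigma_t^{1/2}\big\|_{\sf HS}^2\le4\bar Bd\,\Gamma(t)^2.\]
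The drift has norm at most $\Gamma(s)\|w_s\|$. Gr\"onwall's lemma then gives (\ref{apriori}). Continuity in $L^2$ and the first part of (\ref{drift}) follow. That part implies $\sqrt{\V(s)}\le\sqrt{\V(t)}+\int_s^t\Gamma\sqrt\V$, and Gr\"onwall's lemma run backward gives the second part.

Since $\omega_t$ is sufficient for $\x$, $\I(t)$ is also the relative entropy of the paths on $[0,t]$. By Girsanov's theorem,
\[\I(t)=\PE\int_0^t\Big[\frac M2\|\pi_s(\x)-\pi'_s(\x)\|^2+\int\Big(\bar\ell_s\log\frac{\bar\ell_s}{\bar\ell_s'}-\bar\ell_s+\bar\ell_s'\Big)\rmd\lambda\Big]\rmd s.\]
For $l,l'\in[1,\bar B]$, the quantity $l\log(l/l')-l+l'$ lies between $(l-l')^2/(2\bar B)$ and $(l-l')^2/2$. This proves (\ref{ent}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Fix $\delta>0$ and put $V=\V+\delta^2$. For small $h>0$, let
\[Z_k=\omega_{kh}-\omega_{(k-1)h},\qquad F_k=(w_{kh},\delta)\in\mathcal H\oplus\rset,\qquad k_i=\lfloor t_i/h\rfloor.\]
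The $Z_k$ are i.i.d.\ given $\x$, hence exchangeable. By (\ref{bayes}), $F_k$ is a symmetric function of $Z_{1:k}$, and $\|F_k\|_{L^2}^2=V(kh)$. Define $s_k$ as in Lemma \ref{lem:key}. Below, $o(\cdot)$ refers to $h\to0$ with everything else fixed, uniformly in $k_0\le k\le k_2$.

\emph{Step 1: the hypotheses of Lemma \ref{lem:key}.} Since $V$ is continuous and positive, (\ref{drift}) gives
\begin{equation}\label{beta}
\|\PE_kF_{k+1}-F_k\|_{L^2}\le\beta_k\|F_k\|_{L^2},\qquad\beta_k=h\Gamma(kh)+o(h).
\end{equation}
Next, a direct computation gives
\[1+\chi^2(Q_{\x'}^h\|Q_\x^h)=\exp\Big(hM\|\x-\x'\|^2+h\int\frac{(\ell_{\x'}-\ell_\x)^2}{\ell_\x}\rmd\lambda\Big)\le e^{hL^2\|\x-\x'\|^2}.\]
Let $\varphi$ be bounded and real, and put $\bar\varphi(\x)=Q_\x^h(\varphi)$. By Cauchy--Schwarz,
\[|\bar\varphi(\x')-\bar\varphi(\x)|^2\le\chi^2(Q_{\x'}^h\|Q_\x^h)\Var_{Q_\x^h}(\varphi).\]
Thus $\bar\varphi$ is locally Lipschitz and $\|\nabla\bar\varphi(\x)\|^2\le hL^2\Var_{Q_\x^h}(\varphi)$. Given $Z_{1:k-1}$, the law of $\x$ is $\pi_{(k-1)h}$. With $\gamma_k=h\Gamma((k-1)h)$, H\ref{H4} yields
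\[\Cov\big(\varphi(Z_k),\varphi(Z_{k+1})\mid Z_{1:k-1}\big)=\Var_{\pi_{(k-1)h}}(\bar\varphi)\le\gamma_k\Var\big(\varphi(Z_k)\mid Z_{1:k-1}\big).\]
This extends to square integrable $\varphi$ by density. Applying it to each coordinate of $F_k(Z_{1:k-1},\cdot)$, summing, and taking expectations gives (\ref{corr}) with $\gamma=\gamma_k$.

\emph{Step 2: almost monotonicity.} Put $P_k=k^{-1}\prod_{j=1}^{k-1}(1-\gamma_j)$ and $\nu_k=s_k/P_k$. Lemma \ref{lem:key} reads
\[\nu_{k+1}\ge\nu_k-\beta_k^2/P_{k+1}.\]
Write $\tau_1=\tau(t_0,t_1)$ and $\tau_2=\tau(t_1,t_2)$. Since $P_k=(1+o(1))e^{-G(kh)}/k$, Riemann sums give
\[\sum_{k_{i-1}<k\le k_i}P_k=\tau_i+o(1)\quad(i=1,2),\qquad\sum_{k_0\le k<k_2}\frac{\beta_k^2}{P_{k+1}}\le S+o(1).\]
Let $\bar\nu=\max_{k_0<k\le k_1}\nu_k\ge0$. Then $\nu_k\ge\bar\nu-S-o(1)$ for $k_1<k\le k_2$.

\emph{Step 3: summation.} By (\ref{beta}), the quantity $(1-s_{k+1})V((k+1)h)=\|\PE_kF_{k+1}\|^2_{L^2}$ lies between $(1-\beta_k)^2V(kh)$ and $(1+\beta_k)^2V(kh)$. Hence
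\[\Big|\log\frac{V((k+1)h)}{V(kh)}+\log(1-s_{k+1})\Big|\le2h\Gamma(kh)+o(h).\]
Summing over $k_1\le k<k_2$ and using $-\log(1-s)\ge s$,
\begin{equation}\label{late}
\log\frac{V(t_2)}{V(t_1)}\ge(\bar\nu-S-o(1))(\tau_2+o(1))-2G(t_2)-o(1).
\end{equation}
In particular $\bar\nu$ stays bounded as $h\to0$. So for $k_0<k\le k_1$ we have $s_k\le\bar\nu P_k=O(h)$, and therefore $-\log(1-s_k)\le(1+o(1))\bar\nu P_k$. Summing again,
\begin{equation}\label{early}
\log\frac{V(t_1)}{V(t_0)}\le\bar\nu\tau_1+2G(t_2)+o(1).
\end{equation}
Take $\vartheta$ times (\ref{early}) minus $1-\vartheta$ times (\ref{late}). The terms in $\bar\nu$ cancel, because $\vartheta\tau_1=(1-\vartheta)\tau_2$. Letting $h\to0$ and then $\delta\to0$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}\label{pf:up}
We first bound the reconstruction error by a relative entropy.

\begin{lemma}\label{lem:transfer}
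Assume H\ref{H2} and let $\mu,\mu'\in\Pset$. Let $\z=\x+\sqrt\delta\,\xi$, where $\xi\sim{\bf N}(0,I)$ is independent of $(\x,\y)$. Then
\[\PE_\mu\|g_\mu(\y)-g_{\mu'}(\y)\|^2\le2(\alpha^{-1}+\delta)\,\KL\big(\mathrm{Law}_\mu(\y,\z)\,\|\,\mathrm{Law}_{\mu'}(\y,\z)\big).\]
\end{lemma}
\begin{proof}
We have $g_\mu(\y)=\PE_\mu[\z|\y]$, and likewise for $\mu'$. Under $\mu'$, the law of $\x$ given $\y$ is $\alpha$-strongly log-concave, so $\z$ given $\y$ is sub-Gaussian with variance proxy $\alpha^{-1}+\delta$. Apply the Donsker--Varadhan inequality to linear functions of $\z$. It bounds $\|g_\mu(\y)-g_{\mu'}(\y)\|^2$ by $2(\alpha^{-1}+\delta)$ times the relative entropy of the two conditional laws of $\z$. Now average over $\y$ and use the chain rule.
\end{proof}

Consider the process of Section \ref{sec:gen}, with $(\mathsf U,\lambda,\ell)$ from Section \ref{sec:est} and $\bar B=2B^2$. Fix $\mu,\mu'\in\Pset$.

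\emph{Step 1: H\ref{H4} holds.} The function $s\mapsto\log(2Be^s-1)$ is concave and increasing, so $\ell_\x(u)$ is log-concave in $\x$ on pieces of type (1). The same is clear for type (2). Also $\int\ell_\x\rmd\lambda$ is affine in $\x$. By (\ref{bayes}), $\pi_t$ and $\pi_t'$ are $(\alpha+Mt)$-strongly log-concave.

A piece of type (1) contributes to $\int(\ell_\x-\ell_{\x'})^2\rmd\lambda$ at most
\[4B^2\int(p_j(\cdot|\x)-p_j(\cdot|\x'))^2\rmd\lambda_j\le16B^3\int\Big(\sqrt{p_j(\cdot|\x)}-\sqrt{p_j(\cdot|\x')}\Big)^2\rmd\lambda_j.\]
A piece of type (2) contributes at most $4B(\sqrt{\Lambda_j(\x)}-\sqrt{\Lambda_j(\x')})^2$. In both cases the contribution is at most $16B^3$ times the relative entropy between the laws of $y_j$ under $\x$ and $\x'$. Summing over $j$ and using H\ref{H2}, $\Phi$ is Lipschitz with $L^2=rM$. So H\ref{H4} holds with
\[\Gamma(t)=\frac{r\kappa}{1+\kappa t},\qquad e^{-G(t)}=(1+\kappa t)^{-r},\qquad\tau(1,\infty)=c_\star.\]
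Choose $\eta\in(0,1)$ and $T>1+\eta$ such that $(1-\eta)\tau(1+\eta,T)\ge c$.

\emph{Step 2: $\y$ can be simulated from $\omega_1$.} Take $\y_0=A\z_1/\sqrt M$ plus independent ${\bf N}(0,v^2I-AA^T/M)$ noise. This covariance is nonnegative by H\ref{H2}. For type (2), let $y_j$ be the number of points of $N_1$ in piece $j$.

For type (1), piece $j$ has total intensity $\log(2B)$, so it is empty with probability $1/(2B)$. Let $y_j$ be a fresh draw from $\lambda_j$ if the piece is empty, and a uniformly chosen point of $N_1$ in it otherwise. Its density is
\[\frac1{2B}+\Big(1-\frac1{2B}\Big)\frac{2Bp_j(\cdot|\x)-1}{2B-1}=p_j(\cdot|\x).\]
These components are independent given $\x$, and the procedure does not use $\x$. Apply Lemma \ref{lem:transfer} with $\z=(\z_{1+\eta}-\z_1)/(\eta\sqrt M)$. Data processing, (\ref{ent}) and (\ref{drift}) give
\begin{equation}\label{step2}
\PE_\mu\|g_\mu(\y)-g_{\mu'}(\y)\|^2\le C\,\I(1+\eta),\qquad\I(1+\eta)\le C\,\V(1+\eta).
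\end{equation}

\emph{Step 3: small times.} Put $s=a/d$, $\mathsf L_\x=\rmd Q_\x^s/\rmd Q_0^s$ and $\mathsf L_\mu=\int\mathsf L_\x\,\mu(\rmd\x)$. Write $\PE_0$ for expectation under $Q_0^s$. The exponential formulas for Gaussian vectors and Poisson measures give $\PE_0[\mathsf L_\x\mathsf L_{\x'}]=\mathsf k(\x,\x')$. Hence $\mathsf D(\mu,\mu')^2=\PE_0\Delta^2$, where $\Delta=\mathsf L_\mu-\mathsf L_{\mu'}$. In particular $\mathsf D$ is a separable pseudometric. For real $p$, the same formulas give
\[\log\PE_0\mathsf L_\x^p=s\frac{p(p-1)}2M\|\x\|^2+s\int\ell_0\Big[\Big(\frac{\ell_\x}{\ell_0}\Big)^p-1-p\Big(\frac{\ell_\x}{\ell_0}-1\Big)\Big]\rmd\lambda.\]
By Taylor's formula on $[1/\bar B,\bar B]$ and Step 1, this is at most $C_ps\|\x\|^2$.

For every law in $\Pset$, the variable $\|\x\|$ has mean at most $\sqrt{2d/\alpha}$ and is sub-Gaussian with variance proxy $1/\alpha$. Therefore $\PE e^{\alpha\|\x\|^2/(8d)}\le3$. Choose $a\le1$ such that $aC_p\le\alpha/8$ for $p\in\{2,4,-2/\eta\}$. By Jensen's inequality, $\PE_0\mathsf L_\mu^p\le\int\PE_0\mathsf L_\x^p\,\mu(\rmd\x)\le3$ for these $p$, and likewise for $\mu'$. H\"older's inequality now gives
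\[\I(s)\le\PE_0\frac{\Delta^2}{\mathsf L_{\mu'}}\le(\PE_0\Delta^2)^{1-\eta}\big(\PE_0\Delta^4\;\PE_0\mathsf L_{\mu'}^{-2/\eta}\big)^{\eta/2}\le C\,\mathsf D(\mu,\mu')^{2(1-\eta)}.\]
By (\ref{drift}) and (\ref{ent}),
\[\V(s/2)\le\frac Cs\int_{s/2}^s\V\le Cd\,\mathsf D(\mu,\mu')^{2(1-\eta)}.\]

\emph{Step 4: interpolation.} We have $\|w_0\|\le2L\sqrt{2d/\alpha}$, so (\ref{apriori}) gives $\V(T)\le Cd$. Theorem \ref{thm:gen} at the times $(s/2,1+\eta,T)$ yields
\[\V(1+\eta)\le Cd\,\mathsf D(\mu,\mu')^{2(1-\eta)\vartheta},\qquad1\ge(1-\eta)\vartheta\ge\frac c{\log(2Td/a)}.\]
This holds for every $\mu'\in\Pset$, so we may take $\mu'=\hat\mu$, conditionally on $\D$. By construction, $\mathsf D(\hat\mu,\mu)\le2\mathsf D(\mu_n,\mu)+n^{-1/2}$. Moreover $\PE\,\mathsf D(\mu_n,\mu)^2\le n^{-1}\int\mathsf k(\x,\x)\mu(\rmd\x)\le3/n$. By Jensen's inequality and the second bound in (\ref{step2}),
\begin{equation}\label{final}
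\PE\,\KL(Q_\mu^{1+\eta}\|Q_{\hat\mu}^{1+\eta})\le Cd\,n^{-c/\log(Cd)}.
\end{equation}
The first bound in (\ref{step2}) completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}
We hide random polynomials of degree $k$ in the dependence of one half of the pixels on the other half. Write $\x=(\x',\x'')\in\mathsf I^m\times\mathsf I^m$ and $\y=(\y',\y'')$. If $d$ is odd, the remaining pixel is drawn independently from $\mu_0$ and plays no role. Constants do not depend on $k$.

Let $\sigma_0^2$ be the variance of $\mu_0$, and put ${\bf u}=\x'/(\sigma_0\sqrt m)$. Let $\phi({\bf u})$ be the vector with coordinates $\sqrt{k!}\prod_{j\in S}u_j$, indexed by the $k$-subsets $S$ of $\{1,\dots,m\}$. Up to an isometry, it is an orthogonal projection of ${\bf u}^{\otimes k}$. Hence $\|\phi({\bf u})\|\le\|{\bf u}\|^k$, and $\phi$ is $k$-Lipschitz on the unit ball. Fix three smooth functions:
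\begin{itemize}
\item $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1+1/k]$ and to $0$ beyond $1+2/k$, with $|\chi'|\le Ck$ and $|\chi''|\le Ck^2$;
\item $\varsigma:\rset\to[-\frac12,\frac12]$, with $\varsigma(t)=t$ for $|t|\le\frac14$, $|\varsigma'|\le1$ and $|\varsigma''|\le C$;
\item $\psi=\epsilon(\arctan-\mu_0(\arctan))$, with a constant $\epsilon\le1/\pi$ chosen below.
\end{itemize}
Let $\theta_1,\dots,\theta_m$ be independent standard Gaussian vectors of dimension $\binom mk$. Define
\[F_i(\x')=k^{-3}\chi(\|{\bf u}\|)\langle\theta_i,\phi({\bf u})\rangle,\qquad\frac{\rmd\mu_\theta}{\rmd\mu_0^{\otimes d}}(\x)=\prod_{i=1}^m\big(1+\varsigma(F_i(\x'))\psi(x_i'')\big).\]
Since $\mu_0(\psi)=0$ and $|\psi|\le1$, $\mu_\theta$ is a probability measure under which $\x'\sim\mu_0^{\otimes m}$.

\emph{Step 1: $\mu_\theta\in\Pset$ with probability at least $1-e^{-m/2}$.} Let $P({\bf u})=(\langle\theta_i,\phi({\bf u})\rangle)_{i\le m}$. On the product of the unit balls, the Gaussian process $\langle{\bf a},P({\bf u})\rangle$ has squared increments at most $2\|{\bf a}-{\bf a}'\|^2+2k^2\|{\bf u}-{\bf u}'\|^2$. By the Sudakov--Fernique inequality \cite{Ver}, its expected supremum is at most $3k\sqrt m$. By Gaussian concentration, with probability at least $1-e^{-m/2}$,
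\[\sup_{\|{\bf u}\|\le1}\|P({\bf u})\|\le4k\sqrt m.\]
Work on this event. A symmetric multilinear form on Euclidean space has the same norm as the associated homogeneous polynomial \cite{Ban}. So for $j\le2$, the $j$-th derivative of $P$ has operator norm at most $Ck^{j+1}\sqrt m$ on $\{\|{\bf u}\|\le1+2/k\}$. For $F=(F_i)_{i\le m}$ this gives, at every $\x'$,
\[\|DF[\xi]\|\le C\|\xi\|,\qquad\|D^2F[\xi,\xi]\|\le Cm^{-1/2}\|\xi\|^2.\]
The first and second derivatives of $(t,x)\mapsto\log(1+\varsigma(t)\psi(x))$ are bounded by $C\epsilon$. Therefore the second derivative of $\log(\rmd\mu_\theta/\rmd\mu_0^{\otimes d})$ in the direction $(\xi,\zeta)$ is at most
\[C\epsilon\big(\|DF[\xi]\|^2+\|\zeta\|^2+\sqrt m\,\|D^2F[\xi,\xi]\|\big)\le C\epsilon(\|\xi\|^2+\|\zeta\|^2).\]
Fix $\epsilon$ so that $C\epsilon\le\alpha_0-\alpha$. Then $\mu_\theta$ is $\alpha$-strongly log-concave. Each of its marginals is at most $\frac32\mu_0$, so the moment condition in H\ref{H1} holds too.

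\emph{Step 2: reduction to a scalar functional.} Fix $i$. Let $\y^{-i}$ be the fresh observation with $y_i''$ removed. The law of $(\x',\y^{-i})$ does not involve $\theta_i$. Given $\y^{-i}$, the law of $x_i''$ is $(1+b_i\psi)\mu_0$, where
\[b_i=\PE_{\mu_\theta}[\varsigma(F_i(\x'))\mid\y^{-i}]\in[-\tfrac12,\tfrac12].\]
Write $\PE_*$ for the one-pixel model with prior $\mu_0$, and $\nu_*$ for the law of its observation. The coordinate of $g_{\mu_\theta}(\y)$ corresponding to $x_i''$ is $\mathsf m(b_i,y_i'')$, where
\[\mathsf m(b,y)=\frac{\PE_*[x(1+b\psi(x))|y]}{\PE_*[1+b\psi(x)|y]},\qquad\partial_b\mathsf m(b,y)=\frac{\mathsf c(y)}{\PE_*[1+b\psi(x)|y]^2}\ge\frac49\mathsf c(y).\]
Here $\mathsf c(y)=\Cov_*(x,\psi(x)|y)$. It is positive because $\psi$ is strictly increasing, and $\nu_*(\mathsf c^2)\le\sigma_0^2$.

Given an estimator $\hat g$, project its corresponding coordinate onto the interval $\mathsf m([-\frac12,\frac12],y_i'')$. This does not increase the error. Write the result as $\mathsf m(\hat b_i,y_i'')$. Let $\tilde b_i$ be the average of $\hat b_i$ over $y_i''$, with respect to the law proportional to $\mathsf c^2\nu_*$. It is a function of $(\D,\y^{-i})$ with values in $[-\frac12,\frac12]$.

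The law of $y_i''$ given $(\theta,\D,\y^{-i})$ is at least $\nu_*/2$. By Jensen's inequality, for each $\theta$ the mean squared error in this coordinate is at least $c\,\PE[(\tilde b_i-b_i)^2|\theta]$. Averaging over the event of Step 1 gives
\begin{equation}\label{reduce}
\sup_{\mu\in\Pset}\e(\hat g,\mu)\ge\frac cd\sum_{i=1}^m\big(\PE(\tilde b_i-b_i)^2-e^{-m/2}\big).
\end{equation}

\emph{Step 3: the van Trees inequality.} We use the following form \cite{GL}. If a parameter has a standard Gaussian prior and the data have Fisher information at most $I$, then every estimator of a smooth functional $b$ with bounded gradient has Bayes risk at least $\frac12\|\PE\nabla b\|^2$.

Condition on $\theta_{-i}=(\theta_j)_{j\ne i}$ and $\y^{-i}$, which are jointly independent of $\theta_i$. The score for $\theta_i$ from one training pair is $k^{-3}\phi({\bf u})$ times a scalar bounded by $2$. So the Fisher information of $\D$ is at most
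\[4nk^{-6}\,\PE[\phi\phi^T]=4nk^{-6}k!\,m^{-k}I\preceq I,\]
since $n\le\binom mk$ and we may take $k_0\ge2$. Put $\bar\chi(\x')=\chi(\|{\bf u}\|)\,\PE_{\theta_i}\varsigma'(F_i(\x'))$. Then
\[\PE_{\theta_i}\nabla_{\theta_i}b_i=k^{-3}\PE[\bar\chi\phi\mid\y^{-i},\theta_{-i}].\]
The van Trees inequality, followed by Jensen's inequality, gives
\[\PE(\tilde b_i-b_i)^2\ge\tfrac12k^{-6}\,\|\PE[\bar\chi\phi\mid\y']\|_{L^2}^2.\]

\emph{Step 4: evaluation.} The pairs $(x_j',y_j')$ are independent and $k^2\le m$, so
\[\|\PE[\phi|\y']\|_{L^2}^2=\binom mk k!\,m^{-k}q^k\ge q^k/2.\]
If $\|{\bf u}\|\le1+1/k$, then $F_i(\x')$ is a centered Gaussian variable in $\theta_i$ with variance at most $e^2k^{-6}$, so $|1-\bar\chi|\le Ce^{-ck^6}$. Elsewhere $|1-\bar\chi|\le2$. The variable $\|{\bf u}\|$ has mean at most $1$ and is sub-Gaussian with variance proxy $C/m$. Hence
\[\PE\|{\bf u}\|^{4k}\le\PE e^{4k(\|{\bf u}\|-1)}\le C,\qquad\PP(\|{\bf u}\|>1+1/k)\le e^{-cm/k^2}\le e^{-ck^2}.\]
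By Cauchy--Schwarz, $\|(1-\bar\chi)\phi\|_{L^2}^2\le Ce^{-ck^2}$, which is at most $q^k/8$ for $k\ge k_0$. The triangle inequality then gives $\PE(\tilde b_i-b_i)^2\ge k^{-6}q^k/16$. Since $e^{-m/2}\le e^{-k^4/2}$, the theorem follows from (\ref{reduce}) after enlarging $k_0$.\qed

\subsection{Proofs of the applications}\label{pf:cor}
We have $\binom mk\ge(m/k)^k$. So in the regime (\ref{regime}), Theorem \ref{thm:low} applies with some $k=(1+o(1))\log n/\log d$, and gives
\begin{equation}\label{lowasym}
\e_n^\star\ge q^{(1+o(1))\log n/\log d}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
(1) The upper bound follows from Theorem \ref{thm:up} by letting $c\uparrow\log(1/\varrho)$. For the lower bound, let $d'$ be the rank of $A$. Restrict to product priors whose factor on $\ker A$ is ${\bf N}(0,I/\alpha)$. After a rotation and the removal of ancillary variables, what remains is the pixelwise model $y_j\sim{\bf N}(x_j,1/M)$ in dimension $d'$. This costs a factor $d'/d$ in the risk. For $\mu_0={\bf N}(0,1/\alpha_0)$ we have $q=M/(M+\alpha_0)$. Apply (\ref{lowasym}) and let $\alpha_0\downarrow\alpha$.

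(2) Put $Q=A^TA/v^2$ and $\Psi(\xi)=\log\int e^{\langle\xi,\x\rangle-\x^TQ\x/2}\hat\mu(\rmd\x)$. Then $g_{\hat\mu}(\y)=\nabla\Psi(A^T\y/v^2)$. The matrix $\nabla^2\Psi$ is a posterior covariance, and the Brascamp--Lieb inequality \cite{BL} bounds it by $(Q+\alpha I)^{-1}$. Hence, with $\Psi^*$ the Legendre transform, the function
\[\hat\R(\x)=\Psi^*(\x)-\tfrac12\x^TQ\x\]
is $\alpha$-strongly convex. Up to a constant, $f(\y|\x)+\hat\R(\x)=\Psi^*(\x)-\langle A^T\y/v^2,\x\rangle$, which is minimized at $g_{\hat\mu}(\y)$. This point is therefore fixed by the iteration. The gradient step is nonexpansive, and $\Prox^{\gamma\hat\R}$ is Lipschitz with constant $1/(1+\gamma\alpha)=\varrho$. So $\|\hat g_{D'}(\y)-g_{\hat\mu}(\y)\|\le\varrho^{D'}\|g_{\hat\mu}(\y)\|$. Theorem \ref{thm:up} and H\ref{H1} give $\PE\|g_{\hat\mu}(\y)\|^2\le Cd$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:map}]
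Put $q=M/(M+2\alpha)$. Let $\zeta\ge0$ be smooth and compactly supported in $(0,1)$, with $\zeta'=1$ near $\sqrt q$. Set
\[\R_0(\x)=\alpha\|\x\|^2,\qquad\R_1(\x)=\R_0(\x)+\epsilon d\,\zeta\big(\|\x\|\sqrt{2\alpha/d}\big),\]
and $\mu_i\propto e^{-\R_i}$. For a small constant $\epsilon$ we have $\alpha I\preceq\nabla^2\R_1\preceq3\alpha I$. Also $\R_1\ge\R_0$, with equality outside a ball of $\mu_0$-mass at most $e^{-c'd}$. So $\mu_0$ and $\mu_1$ are within $e^{-c'd}$ in total variation, and both lie in $\Pset$ for large $d$.

Under $\mu_0$ the mode is $q\y$. Under either prior, $\|q\y\|\sqrt{2\alpha/d}\to\sqrt q$ in probability. Thus, with probability tending to one, the gradient of $f(\y|\cdot)+\R_1$ at $q\y$ has norm $\epsilon\sqrt{2\alpha d}$. The two modes are then at distance at least $\epsilon\sqrt{2\alpha d}/(M+3\alpha)$. For $n\le e^{c'd/2}$, the two laws of $(\D,\y)$ are at total variation distance $o(1)$. Le Cam's two-point argument concludes.
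\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pix}]
By Theorem \ref{thm:up} and (\ref{lowasym}), it is enough to find $\mu_0$ with $q>0$. Take $\mu_0\propto e^{-\alpha x^2}$ on $(-t,t)$, and suppose that $q=0$ for all rational $t\in(0,1)$. Then for almost every $y$,
\[\int_0^tx\,\big(p(y|x)-p(y|-x)\big)e^{-\alpha x^2}\rmd x=0\quad\text{for all }t\in(0,1).\]
So $p(y|\cdot)$ is even. Being log-concave, it satisfies $p(y|x)\le p(y|0)$. Both sides integrate to one in $y$, so $p(\cdot|x)=p(\cdot|0)$ for all $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Apply Lemma \ref{lem:transfer} with $\delta=1/\alpha$. By H\ref{H2} and the convexity of $\KL$ along an optimal coupling, the relative entropy in that lemma is at most $\frac12(M+\alpha)W_2^2(\mu,\mu')$. Hence
\[\PE_\mu\|g_\mu(\y)-g_{\mu'}(\y)\|^2\le2(1+\kappa)W_2^2(\mu,\mu').\]
Construct $\hat\mu$ for Gaussian denoising with noise variance $1/M'$. By (\ref{final}), the expected relative entropy between $\mu*{\bf N}(0,I/M')$ and $\hat\mu*{\bf N}(0,I/M')$ is at most $C'd\,n^{-c'/\log(C'd)}$, where $c',C'$ depend only on $(\alpha,M')$. Talagrand's inequality and the triangle inequality give
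\[\frac1d\,\PE W_2^2(\mu,\hat\mu)\le\frac8{M'}+4\Big(\frac1\alpha+\frac1{M'}\Big)C'n^{-c'/\log(C'd)}.\]
Take $M'=32(1+\kappa)/\epsilon$. For $n\ge(2d)^b$, the last term tends to zero as $b\to\infty$, uniformly in $d$. So $\sup_{\mu\in\Pset}\e(g_{\hat\mu},\mu)\le\epsilon$ for $b$ large enough.
\end{proof}

\end{document}
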